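# The Exact Worst-Case Growth Rate of Pivoted QLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivoted QLP applies column-pivoted QR to a matrix and then to the transposed triangular factor, and this sweep can be repeated. Randomized Unpivoted QLP (RU-QLP) gives up pivoting in exchange for random sampling. We determine what the opposite exchange can achieve, assuming exact arithmetic and exact greedy pivoting in every sweep. For each fixed number $t$ of sweeps, the worst-case rank-revealing factor on matrices with $n$ columns is $\exp(\beta_t n+o(n))$, where $\beta_t$ is given by an explicit entropy recursion and $\beta_t\sim 2/t^2$. The base $e^{\beta_t}$ is $2$ for pivoted QR and about $1.2667$ for pivoted QLP. We also give explicit matrices with factor at least $\exp((n-1)/(100t^2)-3)$ for all $n$ and $t$. Thus a polynomial guarantee requires $\Omega(\sqrt{n/\log n})$ pivoted sweeps, and pivoting cannot replace the randomness in RU-QLP at comparable cost.

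## I. Introduction

The numerical rank of a matrix is often read from a triangular factor instead of the singular value decomposition (SVD). Three sources of such a factor are: i) pivoted QR [1], which is usually reliable but can err by a factor of about $2^n$ [2]; ii) Stewart's pivoted QLP [3], which adds a second pivoted QR and is markedly more accurate in experiments; and iii) RU-QLP, analyzed by Kaloorazi, Liu, Chen, de Lamare and Rahardja [4], which uses a Gaussian sample and no pivoting.

The work in [4] treats pivoted QLP as a rank-revealing benchmark, and regards its second pivoting mainly as a way to sort the diagonal. Its own guarantees depend on the random sample. This raises two questions:

1. Can those guarantees be made deterministic by restoring the pivoting and, if necessary, iterating?
2. How much does each further pivoted factorization gain in the worst case?

### A. Applications

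Triangular factors are used to choose truncation ranks, to extract subspaces and to build low-rank approximations [3], [5]. A rank-revealing factor bounds the error in all three tasks. In the examples below, the singular values on the two sides of a large gap end up in the wrong blocks of the factor.

### B. Contributions

We answer the second question exactly on the exponential scale, which gives a negative answer to the first. Specifically, we prove:

- An upper bound with exponent $\beta_t$, valid for every full-rank matrix without a gap assumption.
- Matching examples for every fixed $t$, which work for every way of breaking ties.
- Explicit examples for all $n$ and $t$. With the upper bound, they show that the factor is $\exp(\Theta(n/t^2))$ for large $n$ and $t\le n^{1/4}/\log^{3/4}n$.

We do not determine the worst case for larger $t$, or how many sweeps suffice for a polynomial factor.

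### C. Overview

Section II reviews earlier work, and Section III defines the iteration. Section IV states the results, Section V lists the first few constants, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Notation and Conventions

The real matrix $A$ has $n\ge2$ linearly independent columns and singular values $\sigma_1\ge\dots\ge\sigma_n$. Logarithms are natural, $|x|$ is the Euclidean norm, and $C$ denotes absolute constants. Triangular factors have positive diagonal entries, called *pivots*.

Let $R$ be upper triangular with the singular values of $A$. Let $R_{11}$ be its leading $k\times k$ block and $R_{22}$ the complementary diagonal block. Its *rank-revealing factor* is

$$
\max_{1\le k<n}\ \max\left\{\frac{\sigma_k}{\sigma_{\min}(R_{11})},\ \frac{\|R_{22}\|_2}{\sigma_{k+1}}\right\}. \tag{1}
$$

As in [4], a method is rank-revealing if this factor is polynomially bounded.

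### B. Deterministic Methods

*1) Pivoted QR.* The Businger–Golub rule [1] always selects a column with the largest residual norm. Its triangular factor satisfies

$$
r_{ii}^2\ge\sum_{l=i}^j r_{lj}^2,\qquad i\le j. \tag{2}
$$

The ratios in (1) are at most $2^k\sqrt{n-k}$ [6, Theorem 7.2], and Kahan's matrix [2] shows that the base $2$ is sharp. Polynomial factors are available from pivoting rules based on local maximum volume [5], [6]. Recent work on a single greedy factorization gives convergence rates under singular value decay [7], in the spirit of [8], and bad examples with orthonormal rows [9].

*2) Pivoted QLP.* Mathias and Stewart [10] analyze repeated unpivoted refinement of a triangular factor. Huckaby and Chan [11] explain the accuracy of QLP at a gap. They assume that the first factorization has already revealed the rank and that the second makes no interchanges. Related assumptions are used for randomized QLP in [12]. These results do not cover failure of the first factorization. For the fully pivoted iteration, we know of no published worst-case bound with base below $2$.

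### C. Randomized Methods

A random rotation followed by unpivoted QR reveals the rank with high probability [13]. RU-QLP orthonormalizes $(A^TA)^qA^T\Phi$ for a Gaussian $\Phi$, and then performs two more unpivoted factorizations. Applying [14, Theorem 9.1] to the first $k$ sample columns bounds its trailing block by a polynomial multiple of $\sigma_{k+1}$ with high probability, already for $q=0$.

## III. Repeated Pivoted QLP

### A. Description

Set $R_0=A^T$. *Sweep* $s$ is the column-pivoted factorization

$$
R_{s-1}^T\Pi_s=Q_sR_s,\qquad s=1,2,\dots \tag{3}
$$

Thus $R_1$ is the factor of pivoted QR, and $R_2^T$ is the $L$ factor of pivoted QLP. Let $\mu(n,t)$ be the supremum of (1) for $R=R_t$, over all $A$ with $n$ columns and all ways of breaking ties.

### B. Intuition and relation to orthogonal iteration

Let $S$ be symmetric positive definite and let $X_0$ be a basis. In step $r$ of a *run* of $S$, Gram–Schmidt with greedy pivoting is applied to $SX_{r-1}$, producing $X_r$. Each vector keeps its label from one step to the next.

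If $X_0$ is orthogonal, then $SX_{r-1}\Pi_r=X_rR_r$ implies $SX_r=X_{r-1}\Pi_rR_r^T$. Hence the runs are exactly the iterations (3) for $A=SX_0$. In the proofs, we also allow step $r$ to use a prescribed inner product $x^TG_rx'$.

The size of the answer can be anticipated as follows. A Kahan-like stretch of $\ell$ columns with parameter $c$ hides a singular value that lies a factor $(1+c)^\ell$ below its last pivot. Along the stretch, the pivots shrink by $(1-c^2)^{\ell/2}$. Each sweep needs a new stretch below the previous one. It therefore uses up columns and brings the pivots closer to the hidden singular value. Balancing these two costs gives $\beta_t$.

## IV. Theoretical Analysis

Let $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$. Put $\beta_1=\log2$. For $t\ge2$, let $\beta_t$ be the unique solution in $(0,\beta_{t-1})$ of

$$
\beta_t=\log 2-\mathsf H\!\left(\frac{\beta_t}{2\beta_{t-1}}\right). \tag{4}
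$$

### A. The Growth Rate

**Theorem 1.** For every fixed $t\ge1$,

$$
\lim_{n\to\infty}\frac{\log\mu(n,t)}{n}=\beta_t .
$$

Moreover, $\beta_t\le3/t^2$ for all $t$, and $t^2\beta_t\to2$ as $t\to\infty$.

*Proof.* See Appendix A.

### B. Upper Bounds

**Theorem 2.** For all $t\ge1$ and $1\le k<n$, the blocks of $R_t$ satisfy

$$
\|R_{22}\|_2\le\sqrt n\,r_{k+1,k+1}\le n^C\exp\!\big(\beta_tk+C\sqrt{k\log n}\,\log(2k)\big)\,\sigma_{k+1},
$$

$$
\frac{\sigma_k}{\sigma_{\min}(R_{11})}\le\exp\!\big(\beta_tk+C\sqrt n\log^{3/2}n\big).
$$

*Proof.* See Appendix B.

The first bound concerns the error of the rank-$k$ truncation. It remains informative when $k$ is much smaller than $n$.

### C. Lower Bounds

We say that $A$ *conceals a gap $\phi$ at rank $k$ for $t$ sweeps* if $\sigma_k/\sigma_{k+1}=\phi$ and, however ties are broken, each of $R_1,\dots,R_t$ satisfies

$$
\sigma_{\min}(R_{11})=\sigma_{k+1},\qquad r_{k+1,k+1}=\|R_{22}\|_2=\sigma_k .
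$$

Both ratios in (1) then equal $\phi$.

**Theorem 3.** For all $t\ge1$ and $1\le k<n$, some $n\times n$ matrix conceals a gap of at least $\exp(k/(100t^2)-3)$ at rank $k$ for $t$ sweeps.

*Proof.* See Appendix C.

**Theorem 4.** Fix $t\ge1$ and $\beta<\beta_t$. For all sufficiently large $k$ and all $n>k$, some $n\times n$ matrix conceals a gap of at least $e^{\beta k}$ at rank $k$ for $t$ sweeps.

*Proof.* See Appendix D.

The difficulty in Theorem 4 is that the stretch intended for sweep $s$ must first pass through $s-1$ other sweeps, which tend to diagonalize it. We show that its appearance can be postponed by any fixed number of sweeps, at an arbitrarily small relative cost in dimension. The argument gives no useful estimate of how large $k$ must be.

**Corollary 1.** For large $n$ and $t\le n^{1/4}/\log^{3/4}n$, we have $\log\mu(n,t)=\Theta(n/t^2)$ with absolute constants. For any $n$, a guarantee $\mu(n,t)\le n^a$ requires

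$$
t\ge\frac1{10}\sqrt{\frac{n-1}{a\log n+3}} .
$$

This follows from Theorem 2 and from Theorem 3 with $k=n-1$.

### D. Consequences for RU-QLP

**Corollary 2.** Apply Algorithms 1 and 2 of [4] to $n\times n$ matrices, with $\Phi=I$ and with column pivoting in every orthonormalization and QR factorization. For fixed $q$, the worst-case factor (1) of $L^T$ is $\exp(\beta_{2q+3}n+o(n))$.

Indeed, the algorithm performs $2q+3$ factorizations. The first acts on $A^T$. Each later one acts on the transpose of the preceding triangular factor, up to an orthogonal matrix on the left.

**Remark 1.** The later pivotings are what lower the base. Let $K$ be a $k\times k$ Kahan matrix as in Lemma 5, and let $\omega$ be slightly smaller than its last pivot. If only the first sweep pivots, $K\oplus[\omega]$ keeps its block structure forever. Its factor can be made at least $2^{k-3}$, for any number of sweeps.

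## V. Numerical Values

The table gives rounded solutions of (4). The number $c_t=1-\beta_t/\beta_{t-1}$ is the optimal Kahan parameter for sweep $t$, and $c_1=1$ is a limiting value.

| $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\beta_t$ | 0.693 | 0.236 | 0.122 | 0.075 | 0.051 |
| $e^{\beta_t}$ | 2 | 1.267 | 1.130 | 1.078 | 1.053 |
| $c_t$ | 1 | 0.659 | 0.484 | 0.383 | 0.318 |

The extremal matrices are exponentially ill conditioned, so these values do not conflict with the good behavior observed in [3], [4].

## VI. Conclusion

We determined the exponential rate of the worst-case rank-revealing factor after any fixed number of pivoted QR sweeps. Every sweep improves the rate, but a polynomial factor needs $\Omega(\sqrt{n/\log n})$ of them. Besides saving communication, the random sample in RU-QLP therefore supplies a guarantee that pivoted QLP lacks. The exact number of pivoted sweeps needed for such a guarantee remains open.

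## Appendix A. Proof of Theorem 1

The limit follows from Theorem 2 and from Theorem 4 with $k=n-1$. Their proofs use the next lemma, which also gives the remaining assertions. Put $\kappa_0=0$ and $\kappa_t=1/\beta_t$.

**Lemma 1.** We have $\beta_t\le3/t^2$, $t^2\beta_t\to2$, and

$$
\kappa_t=\inf_{0<c<1}\frac{1+\kappa_{t-1}\operatorname{artanh}c}{\log(1+c)}. \tag{5}
$$

*Proof.* Equation (5) is clear for $t=1$. For $t\ge2$, the function $\kappa_t\log(1+c)-\kappa_{t-1}\operatorname{artanh}c$ is largest at $c_t=1-\kappa_{t-1}/\kappa_t$. Its value there is $\kappa_t[\log2-\mathsf H((1-c_t)/2)]$, which equals $1$ by (4). This proves (5).

Expanding (4) gives

$$
\beta_t=\sum_{j\ge1}\frac{c_t^{2j}}{2j(2j-1)}\le c_t^2\log2 .
$$

Consequently,

$$
\sqrt{\kappa_t}-\sqrt{\kappa_{t-1}}=\frac{c_t\sqrt{\kappa_t}}{1+\sqrt{1-c_t}}\ge\frac1{2\sqrt{\log2}},
$$

and so $\beta_t\le3/t^2$. It follows that $c_t\to0$ and $c_t^2\kappa_t\to2$. The increments above therefore tend to $1/\sqrt2$. ∎

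## Appendix B. Proof of Theorem 2

Let $R$ satisfy (2), and write $d_j=r_{jj}$. The $d_j$ are nonincreasing, and $|r_{ij}|\le d_i$. Define

$$
g(i,j)=\log\max_{i\le a\le b\le j}|(R^{-1})_{ab}|\,d_b .
$$

Thus $e^{g(i,j)}$ is the largest absolute entry in a diagonal block of $T^{-1}$, where $T=\operatorname{diag}(d_j)^{-1}R$. Since all entries of $T$ have modulus at most $1$, block inversion gives

$$
g(i,j)\le g(i,p)+g(p+1,j)+2\log j,\qquad i\le p<j. \tag{6}
$$

**Lemma 2.** Let $i\le j$, $\ell=j-i$ and $\lambda=\log(d_i/d_j)$. Then, for every $s\ge1$,

$$
g(i,j)\le\sqrt{2\ell\lambda},\qquad(\kappa_s-\kappa_{s-1})\,g(i,j)\le\ell+\kappa_{s-1}\lambda .
$$

*Proof.* Both right sides increase with the interval $[i,j]$, so it suffices to bound the corner entry. If $\lambda=0$, the block is diagonal by (2). Otherwise, define $c\in(0,1)$ by $\lambda=-\frac\ell2\log(1-c^2)$. We claim that

$$
|(R^{-1})_{ij}|\,d_j\le(1+c)^\ell. \tag{7}
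$$

Put $a_l=1-d_{l+1}^2/d_l^2$. By the arithmetic–geometric mean inequality, the mean of $a_i,\dots,a_{j-1}$ is at most $c^2$. Define

$$
\pi_i=1,\qquad\pi_{l+1}=\pi_l(1+a_l/c),\qquad w_l=\pi_l/d_l^2 .
$$

The same inequality gives $\pi_j\le(1+c)^\ell$. The weights $w_l$ are nondecreasing, so (2) and summation by parts give, for $i<b\le j$,

$$
\sum_{l=i}^{b-1}w_lr_{lb}^2\le\sum_{l=i}^{b-1}w_l(d_l^2-d_{l+1}^2)=\sum_{l=i}^{b-1}\pi_la_l\le c\,\pi_b .
$$

Let $y_l=(R^{-1})_{il}$ and $P_b=\sum_{l=i}^by_l^2/w_l$, so that $P_i=1$. Apply Cauchy–Schwarz to $d_by_b=-\sum_{l=i}^{b-1}y_lr_{lb}$. This gives $y_b^2/w_b\le cP_{b-1}$, and hence $P_j\le(1+c)^\ell$. Since $d_j^2y_j^2\le\pi_jP_j$, (7) follows.

The first bound now follows from $\log(1+c)\le c\le\sqrt{2\lambda/\ell}$. The second follows from (5), because $\operatorname{artanh}c=\log(1+c)+\lambda/\ell$. ∎

The next lemma is a determinant argument of the kind used in [7], [8].

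**Lemma 3.** For $0\le a<b\le n$,

$$
\sigma_b\le\sqrt n\,d_b,\qquad d_b\le n^{a/(2(b-a))}\sigma_{a+1}.
$$

*Proof.* Deleting the first $b-1$ rows of $R$ leaves columns of norm at most $d_b$. This gives the first bound. The second follows from

$$
d_b^{\,b-a}\prod_{l\le a}d_l\le\prod_{l\le b}d_l\le\prod_{l\le b}\sigma_l\le n^{a/2}\sigma_{a+1}^{\,b-a}\prod_{l\le a}d_l .\qquad∎
$$

Write $d^{(s)}_j$ and $g_s$ for the quantities belonging to $R_s$. Put $\sigma_{n+1}=0$ and

$$
\Delta_k=2\log_2(4k)\big(\sqrt{k\log n}+\log(2k)\big).
$$

**Lemma 4.** Let $1\le k\le n$. If $d_j^{(t)}>n^{t/2}\sigma_{k+1}$, then

$$
g_t(1,j)\le\beta_tj+\Delta_k+t\log n .
$$

*Proof.* We trace a large entry of the inverse back through the sweeps. Choose $i_t\le j_t\le j$ attaining $g_t(1,j)$. Given $i_{s+1}$, let $j_s$ be the row of $R_s$ that sweep $s+1$ moves to position $i_{s+1}$. Let $i_s\le j_s$ locate an entry of largest modulus in column $j_s$ of $R_s^{-1}$. Set

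$$
L_s=\log\big(|(R_s^{-1})_{i_sj_s}|\,d^{(s)}_{j_s}\big),\qquad\lambda_s=\log\big(d^{(s)}_{i_s}/d^{(s)}_{j_s}\big).
$$

A pivot is at most the norm of its column, so

$$
d^{(s+1)}_{i_{s+1}}\le\sqrt n\,d^{(s)}_{j_s}. \tag{8}
$$

By (3), column $j_s$ of $R_s^{-1}$ has the same norm as row $i_{s+1}$ of $R_{s+1}^{-1}$. Together with (8), this gives

$$
L_{s+1}+\lambda_{s+1}\le L_s+\log n. \tag{9}
$$

The hypothesis and (8) also give $d^{(s)}_{j_s}>\sqrt n\,\sigma_{k+1}$ for all $s$. Hence $j_s\le2k$, by Lemma 3.

Next we show that almost all the growth in sweep $s<t$ occurs before position $a=i_{s+1}$. If $p\ge1$ and $a+p\le j_s$, Lemma 3 and (8) give

$$
d^{(s)}_{a+p}\le n^{a/(2p)}\sigma_a\le n^{a/(2p)+1}d^{(s)}_{j_s}\le n^{2k/p}d^{(s)}_{j_s}.
$$

Split the positions $a+1,\dots,j_s$ into intervals $[a+p,\min(a+2p-1,j_s)]$ with $p=1,2,4,\dots$. There are at most $\log_2(4k)$ of them. On each, $g_s\le2\sqrt{k\log n}$ by Lemma 2.

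Put $L'_s=L_s-\Delta_k$. By (6), either $L_s'\le0$, or

$$
i_s<i_{s+1}\quad\text{and}\quad L'_s\le g_s\big(i_s,\min(i_{s+1},j_s)\big).
$$

The same alternative holds for $s=t$ if we set $i_{t+1}=j_t$.

We now prove by induction that $\kappa_sL'_s\le i_{s+1}+s\kappa_s\log n$. This is clear if $L_s'\le0$. Otherwise, Lemma 2 gives

$$
\kappa_sL'_s\le i_{s+1}-i_s+\kappa_{s-1}(L'_s+\lambda_s).
$$

The last term vanishes for $s=1$. For $s>1$, it is at most $i_s+s\kappa_{s-1}\log n$, by (9) and the induction hypothesis. The case $s=t$ is the lemma. ∎

To prove the theorem, note that the leading $j\times j$ block of $R_t$ has smallest singular value at least $d_j^{(t)}e^{-g_t(1,j)}/j$, and at most $\sigma_j$.

For the trailing block, either $d^{(t)}_{k+1}\le n^{t/2}\sigma_{k+1}$, or Lemma 4 applies with $j=k+1$. In both cases,

$$
\sqrt n\,d_{k+1}^{(t)}\le n^{t+2}e^{\beta_t(k+1)+\Delta_k}\sigma_{k+1}.
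$$

For the leading block, use Lemma 4 with $n$ in place of $k$ and with $j=k$. Since $\sigma_k\le\sqrt n\,d_k^{(t)}$,

$$
\sigma_k/\sigma_{\min}(R_{11})\le n^{t+2}e^{\beta_tk+\Delta_n}.
$$

These bounds prove the theorem for $t\le t_0=\lceil\sqrt{k/\log n}\,\rceil$. For larger $t$, apply them to the last $t_0$ sweeps and use $\beta_{t_0}k\le3\log n$. ∎

## Appendix C. Proof of Theorem 3

### 1) Preliminaries

For both lower bounds, it suffices to find a positive definite $S$ and an orthogonal $X_0$ of order $k$, and numbers $\omega>\sigma$, such that:

- one eigenvalue of $S$ is $\sigma$, and all others exceed $\omega$;
- all pivots in the first $t$ steps of every run exceed $\omega$.

Sweeps act separately on direct summands, so $SX_0\oplus[\omega]\oplus\sigma I_{n-k-1}$ then conceals the gap $\omega/\sigma$. An example of smaller order can be brought to order $k$ by adjoining large diagonal entries.

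We use four elementary facts.

**(P1)** If a triangular factor satisfies $r_{lj}^2<r_{ll}^2-r_{l+1,l+1}^2$ for all $l<j$, its order is the only greedy order. Indeed, summing over $l$ makes (2) strict for $i<j$.

**(P2)** If vectors have Gram matrix $M$, the pivot of vector $j$ is at least $((M^{-1})_{jj})^{-1/2}$ in any order. This number is its distance from the span of all the others.

**(P3)** If starting bases and inner products converge to nondegenerate limits, any corresponding sequence of runs has a subsequence converging to a run of the limiting data. To see this, pass to a subsequence with constant pivot orders. Hence a strict inequality that holds for all runs persists under small changes of the data.

**(P4)** Divide the labels into consecutive groups, and let $\mathcal F_i$ be the initial span of the groups up to $i$. A step *respects cut $i$* if it selects these labels before all others. While this holds, they span $S^r\mathcal F_i$ after step $r$, and the later labels span its orthogonal complement.

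Suppose the steps before $r$ respect cuts $i-1$ and $i$, and step $r$ respects cut $i-1$. Modulo the earlier groups, group $i$ performs a run of its own in the quotient inner products. Step $r$ then respects cut $i$, provided that every possible pivot of that run in step $r$ exceeds $\operatorname{dist}(Sq,S^r\mathcal F_{i-1})$ for every later basis vector $q$.

### 2) A family of nested subspaces

Let $S$ be block diagonal on $\mathcal E_0\oplus\dots\oplus\mathcal E_N\oplus\mathbb Re$, where $|e|=1$ and $Se=\sigma e$. Take $v\in\mathcal E_1\oplus\dots\oplus\mathcal E_N$. With subscripts on $v$ denoting block components, define

$$
v^{(r)}=\sigma^{-r}S^rv,\quad \Omega_i^{(r)}=\sqrt{1+|v^{(r)}_{>i}|^2},\quad p_i^{(r)}=\frac{e-v^{(r)}_{>i}}{\Omega_i^{(r)}},\quad y_i^{(r)}=\frac{v_i^{(r)}}{\Omega_i^{(r)}} .
$$

The spaces $\mathcal F_i=\mathcal E_{\le i}\oplus\mathbb Rp_i^{(0)}$ are nested and have the following properties.

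**(F1)** $Sp_i^{(r-1)}=\sigma(\Omega_i^{(r)}/\Omega_i^{(r-1)})\,p_i^{(r)}$. Hence $S^r\mathcal F_i=\mathcal E_{\le i}\oplus\mathbb Rp_i^{(r)}$.

**(F2)** The orthogonal complement of $S^r\mathcal F_i$ lies in $\mathcal E_{>i}\oplus\mathbb Re$.

**(F3)** The quotient $S^r\mathcal F_i/S^r\mathcal F_{i-1}$ is $\mathcal E_i$ with the inner product $(I+y_i^{(r)}y_i^{(r)T})^{-1}$. The induced map is the $i$th block of $S$.

For (F3), note that $x\in\mathcal E_i$ has squared distance $|x|^2-\langle x,p^{(r)}_{i-1}\rangle^2$ from $S^r\mathcal F_{i-1}$.

### 3) The example

For $k<300t^2$, the identity matrix proves the theorem. Otherwise, set

$$
B=100t^2,\qquad N=k-B\ge200t^2,\qquad\gamma=\frac1{50t},\qquad\epsilon=\frac1B=25\gamma^2 .
$$

Let $\mathcal E_0$ have dimension $B-1$, with $S=I$ on it. For $1\le j\le N$, let $\mathcal E_j=\mathbb Re_j$, with

$$
Se_j=\rho_je_j,\qquad\rho_j=e^{-\epsilon j},\qquad v_j=e^{-\gamma j}.
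$$

Put $\sigma=e^{-2\epsilon N}$.

Group $0$ is an orthonormal basis of $\mathcal F_0$ in which all $B$ coordinates of $p_0^{(0)}$ equal $B^{-1/2}$. Group $j\ge1$ is a unit vector of $\mathcal F_j$ orthogonal to $\mathcal F_{j-1}$. As long as all cuts are respected, this vector after step $r$ is

$$
q_j^{(r)}=\cos\theta_j^{(r)}e_j+\sin\theta_j^{(r)}p_j^{(r)},\qquad\cos\theta_j^{(r)}=\Omega^{(r)}_j/\Omega^{(r)}_{j-1},
$$

with $\theta_j^{(r)}\in[0,\pi/2)$. We show by induction that each step $r\le t$ respects all cuts. Write $\gamma_r=\gamma+\epsilon r\le3\gamma/2$.

*Cut $0$.* Let $u$ be the coordinate vector of $p_0^{(r-1)}$ in group $0$, and put $\alpha_r=|Sp_0^{(r-1)}|\le1$. The images of this group have Gram matrix $M=I-(1-\alpha_r^2)uu^T$.

Take any subset of the group, and let $U$ be the sum of its $u_l^2$. The squared projection of $p_0^{(r)}$ on the span of its images is

$$
\frac{\alpha_r^2U}{1-(1-\alpha_r^2)U}.
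$$

The derivative in $U$ is at most $\alpha_r^{-2}$. So step $r$ multiplies each $u_l^2$ by at most $\alpha_r^{-2}$, whatever the order. By (F1),

$$
\alpha_1^2\cdots\alpha_r^2\ge\frac{\sum_{j=1}^Ne^{-3\gamma j}}{\sum_{j=0}^Ne^{-2\gamma j}}\ge\frac12,
$$

where we used $\gamma\le1/50$ and $\gamma N\ge4$. It follows that $(M^{-1})_{ll}\le1+2/B<e^{2\epsilon}$. By (P2), all pivots of group $0$ exceed $\rho_1$. By (F2), the images of the later vectors have norm at most $\rho_1$. Hence cut $0$ is respected.

*The other cuts.* For $0\le r\le t$, we have $v_j^{(r)}=e^{2\epsilon Nr-\gamma_rj}$. If this sequence is continued beyond $j=N$, the squares of the added terms sum to at most

$$
e^{-\gamma N}/(2\gamma)\le25te^{-4t}<1 .
$$

Thus $(\Omega_j^{(r)})^2=a+a'e^{-2\gamma_rj}$ with $a,a'>0$. As a function of $j$, the logarithm of this expression has first derivative in $[-2\gamma_r,0]$ and second derivative in $[0,\gamma_r^2]$. Therefore

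$$
\sin^2\theta_j^{(r)}\le3\gamma,\qquad0\le\log\cos\theta^{(r)}_{j+1}-\log\cos\theta_j^{(r)}\le\tfrac98\gamma^2 .
$$

In the natural order, the pivots of step $r$ are $d_j=\rho_j\cos\theta_j^{(r)}/\cos\theta_j^{(r-1)}$, by (F3). Hence $d_j^2\ge(1-3\gamma)\rho_j^2$ and $d_{j+1}\le e^{-23\gamma^2}d_j$. These give

$$
d_j^2-d_{j+1}^2>36\gamma^2\rho_j^2 .
$$

For $1\le i<j$, we have $|\langle p_i^{(r)},e_j\rangle|\le\sin\theta_j^{(r)}$ and $|Sp_j^{(r-1)}|\le\rho_j$. The off-diagonal entries of the triangular factor thus satisfy

$$
|\langle q_i^{(r)},Sq_j^{(r-1)}\rangle|\le\rho_j\sin\theta_i^{(r)}\big(\sin\theta_j^{(r)}+\sin\theta_j^{(r-1)}\big)\le6\gamma\rho_i .
$$

By (P1), the natural order is forced.

All pivots exceed $\omega=\rho_N/2$. Finally, $\omega/\sigma=e^{\epsilon N}/2\ge\exp(k/(100t^2)-2)$. ∎

## Appendix D. Proof of Theorem 4

### 1) Gadgets

A *gadget of order $s$* consists of a symmetric $b\times b$ matrix $S$ and a vector $z$. It has *size* $b$, *depth* $D$ and *gain* $\Gamma$ if the following hold:

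- The spectrum of $S$ lies in $(e^{-D},1]$, and $1+|z|^2=e^{2\Gamma}$.
- Start a run from the coordinate basis. Use the Euclidean inner product in steps $1,\dots,s-1$, and $(I+zz^T)^{-1}$ in step $s$. Then all pivots of every such run exceed $e^{-D}$.

Any other orthonormal starting basis is equivalent to this one by a change of coordinates.

**Lemma 5.** For $0<c<1$, there are gadgets of order $1$ with $(D/b,\Gamma/b)$ arbitrarily close to $\big(-\tfrac12\log(1-c^2),\operatorname{artanh}c\big)$.

*Proof.* Fix $0<\varsigma<\sqrt{1-c^2}$. Let $T$ be unit upper triangular with all entries above the diagonal equal to $-c$. Let $K=\operatorname{diag}(\varsigma^{j-1})T$ be Kahan's matrix [2]. It satisfies (P1).

Put $M=K^TK+e_1e_1^T$ and $S=(M/(b+1))^{1/2}$. The columns of $K$ have norm at most $1$, so $\|S\|_2\le1$. Since $M-K^TK$ is positive semidefinite of rank one, there is a $z$ with

$$
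S(I+zz^T)^{-1}S=\frac{K^TK}{b+1},\qquad1+|z|^2=\frac{\det M}{\det K^TK}=1+|K^{-T}e_1|^2 .
$$

The pivots are $\varsigma^{j-1}/\sqrt{b+1}$. As $(K^{-1})_{1j}=c(1+c)^{j-2}\varsigma^{1-j}$ for $j\ge2$, we get $\Gamma/b\to\log((1+c)/\varsigma)$ as $b\to\infty$.

It remains to bound the spectrum from below. If $Tx=f$, then $(1+c)x_{j+1}=x_j-f_j+f_{j+1}$. This recursion contracts, so $|x|\le C_c(|x_1|+|f|)$ with $C_c$ independent of $b$. Since $|Kx|\ge\varsigma^b|f|$, we may take $D=b\log(1/\varsigma)+O(\log b)$. Now let $\varsigma$ approach $\sqrt{1-c^2}$. ∎

### 2) Postponing a gadget by one step

**Lemma 6.** Given a gadget of order $s$, there are gadgets of order $s+1$ whose ratios $D/b$ and $\Gamma/b$ are arbitrarily close to its own.

*Proof.* Let $(S,z)$ be the given gadget. Fix $\tau$ with $e^{-D}<\tau<\lambda_{\min}(S)$. Let $B$ be a large multiple of $b$, and put

$$
P=B^2/b,\qquad\rho_i=e^{-(i-1)D},\qquad\zeta=\tau^B\rho_{P+1}/B .
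$$

On $\mathcal E_1\oplus\dots\oplus\mathcal E_P\oplus\mathcal J$, with $\dim\mathcal E_i=b$ and $\dim\mathcal J=B$, define

$$
\tilde S=\rho_1S\oplus\dots\oplus\rho_PS\oplus\zeta I .
$$

We use the small space $\mathcal J$ repeatedly, so that the first step merely prepares the starting basis of each copy.

*The starting basis.* Divide the $\mathcal E_i$ into $B$ consecutive batches of dimension $B$. Let $U_a$ contain the coordinate vectors of batch $a$, and let $J_0$ contain those of $\mathcal J$. Put $\Theta=I_{B/b}\otimes\tau S^{-1}$ and $\Theta'=(I-\Theta^2)^{1/2}$. For orthogonal $O_1,\dots,O_B$, define

$$
Y_a=U_a\Theta+J_{a-1}\Theta',\qquad J_a=(-U_a\Theta'+J_{a-1}\Theta)O_a .
$$

The columns of $[Y_1,\dots,Y_B,J_B]$ form an orthonormal basis. Group $i\le P$ consists of the $i$th set of $b$ columns. Its component in $\mathcal E_i$ is $\tau S^{-1}$, and its component in $\mathcal E_{>i}$ is zero. The last group is $J_B$.

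We choose the $O_a$ so that every vector of a group after $i$ has a component of norm at most $\sqrt b\,B^{-1/4}$ in $\mathcal E_i$. Within the same batch, this component is zero. For a vector $q$ after batch $a$, we have $U_a^Tq=-\Theta'O_aw$, where $|w|\le1$ and $w$ depends only on $O_{a+1},\dots,O_B$.

Take the $O_a$ independent and Haar distributed. By concentration on the sphere, a given coordinate of $O_aw$ exceeds $B^{-1/4}$ in modulus with probability at most $2e^{-\sqrt B/2}$. There are $O(B^4)$ such events, and $\Theta'$ is a block diagonal contraction. So a suitable choice exists for large $B$.

*The subspaces.* By block triangularity, there is a single linear map $Z_0$ into $\mathcal J$ such that

$$
\mathcal F_i=\{x+Z_0x:x\in\mathcal E_{\le i}\},\qquad i\le P.
$$

The range of $J_B$ is $\mathcal F_P^\perp=\{f-Z_0^Tf:f\in\mathcal J\}$. Since $J_0^TJ_B=\Theta O_1\cdots\Theta O_B$ has smallest singular value at least $\tau^B$, we get $\|Z_0\|_2\le\tau^{-B}$.

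The space $\tilde S^r\mathcal F_i$ is the graph of $Z_r=\zeta^rZ_0\tilde S^{-r}$ over $\mathcal E_{\le i}$. Our choice of $\zeta$ gives

$$
\|Z_r\|_2\le1/B\quad(r\ge1),\qquad\zeta\|Z_r\|_2\le\rho_{P+1}/B\quad(r\ge0). \tag{10}
$$

*The inner products.* Define $w$ by its block components $w_i=e^{(P-i)\Gamma}z$, so that $1+|w_{>i}|^2=e^{2(P-i)\Gamma}$. Take $\tilde z=w+Z_{s+1}w$. Its gain is $P\Gamma+o(1)$ as $B\to\infty$.

In the coordinate $x$ on the graph, the inner product of step $r\le s$ is $G_r=I+Z_r^TZ_r$. That of step $s+1$ is $(G_{s+1}^{-1}+ww^T)^{-1}$. As quadratic forms, these are within a factor $1+B^{-2}$ of $I$ and $(I+ww^T)^{-1}$, respectively. Such comparisons pass to subspaces and quotients. Moreover, the form $(I+ww^T)^{-1}$ induces on $\mathcal E_{\le i}/\mathcal E_{<i}$ the form

$$
\left(I+\frac{w_iw_i^T}{1+|w_{>i}|^2}\right)^{-1}=(I+zz^T)^{-1}.
$$

After division by $\rho_i$, the quotient data of group $i$ therefore converge, uniformly in $i$. In the limit, the map is $S$, the starting basis is $\tau S^{-1}$, and the inner products are $I,\dots,I,(I+zz^T)^{-1}$.

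The first step of any limiting run has all pivots equal to $\tau$ and produces the coordinate basis. Its other $s$ steps form a run of the given gadget. By (P3), there is a $\delta>0$ such that, for large $B$, all quotient pivots of group $i$ exceed $\rho_i(e^{-D}+\delta)$.

*The cuts.* Suppose the steps before $r\le s+1$ have respected all cuts. Let $q=x+f$, with $f\in\mathcal J$, be a current basis vector of a group after $i$. Then $|x_i|\le\sqrt b\,B^{-1/4}$. For $r=1$, this was arranged above. For $r>1$, it follows from $q\perp\tilde S^{r-1}\mathcal F_i$ and (10).

Subtract $x_{<i}+Z_{r-1}x_{<i}$ from $q$, and apply $\tilde S$. This gives

$$
\operatorname{dist}(\tilde Sq,\tilde S^r\mathcal F_{i-1})\le\rho_i|x_i|+\rho_{i+1}+\rho_{P+1}/B\le\rho_i(e^{-D}+o(1)).
$$

The inner product of the last step only decreases distances. By (P4) and induction on $i$, step $r$ respects all cuts.

Finally, consider the last group. Its quotient is $\mathcal J$, with induced map $\zeta I$ and inner products $(I+Z_rZ_r^T)^{-1}$. This also holds for $r=s+1$, because $\tilde z$ lies in the subspace being factored out. By (10), its pivots in step $s+1$ exceed $\zeta/2$. In the Euclidean steps, every pivot is at least $\lambda_{\min}(\tilde S)=\zeta$.

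The new gadget has size $Pb+B$, depth $\log(2/\zeta)=PD+O(B)$ and gain $P\Gamma+o(1)$. Since $P=B^2/b$, the ratios converge as claimed. ∎

### 3) Assembling the gadgets

For $s=1,\dots,t$, fix a gadget $(S_s,z_s)$ of order $s$, with size $b_s$, depth $D_s$ and gain $\Gamma_s>D_s$. We choose three constants in turn.

First, consider runs of $S_s$ with inner products $(I+y^{(r)}y^{(r)T})^{-1}$, started from the coordinate vectors orthonormalized in the inner product for $r=0$. By (P3), there is a $\delta\in(0,1]$ such that, for each $s$, all their pivots exceed $e^{-D_s}$ whenever

$$
|y^{(0)}|,\dots,|y^{(s-1)}|\le\delta,\qquad y^{(s)}=z_s. \tag{11}
$$

Second, choose $\xi>0$ with $2\xi e^{D_s}/(1-e^{D_s-\Gamma_s})\le\delta/2$ for all $s$.

Third, choose $\eta>0$ with $\eta\le\xi e^{-\Gamma_s}/4$ for all $s$, such that $B=\eta^{-4}$ is an integer. All these data stay fixed as a parameter $h$ tends to infinity.

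*The construction.* Use the subspaces of Appendix C with $\mathcal E_0=\{0\}$ and $\sigma=1$. For each $s$ in increasing order, the blocks consist of one *connector*, with index $i_s$, followed by $P_s$ copies of gadget $s$. Starting from $\rho_{N+1}=e^h$, define the blocks from last to first by these rules:

| Block $i$ | Scale | Block of $S$ | Condition determining $v_i$ |
|---|---|---|---|
| Connector $s$ | $\rho_i=2\rho_{i+1}$ | $\rho_iI_B$ | $y_i^{(s-1)}=\eta(1,\dots,1)^T$ |
| Copy of gadget $s$ | $\rho_i=e^{D_s}\rho_{i+1}$ | $\rho_iS_s$ | $y_i^{(s)}=z_s$ |

Each added copy multiplies $\Omega^{(s)}_{i_s}/\rho_{i_s}$ by $e^{\Gamma_s-D_s}$. Take the largest $P_s$ for which this ratio is at most $\xi$. We claim that, for large $h$, this is possible and

$$
\xi e^{-\Gamma_s}\le\Omega^{(s)}_{i_s}/\rho_{i_s}\le\xi,\qquad|v^{(s-1)}_{>i_s}|\le\delta. \tag{12}
$$

Argue by downward induction on $s$. The blocks after the copies of gadget $s$ carry a part of $v^{(s)}$ of norm at most $\sqrt{2(1+\eta^{-2})}$. So the ratio is $O(e^{-h})$ when $P_s=0$, which proves the first assertion.

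Those blocks contribute $O(e^{-h})$ to $v^{(s-1)}$. The $m$th copy after the connector contributes at most $2\xi e^{mD_s-(m-1)\Gamma_s}$. These contributions sum to at most $\delta/2$, which proves the second assertion.

The starting basis is obtained by unpivoted Gram–Schmidt from $p_0^{(0)}$, followed by the coordinate vectors of $\mathcal E_1,\dots,\mathcal E_N$.

We show by induction that step $s\le t$ respects every cut $i\ge i_s$, and that the pivots preceding cut $i$ exceed $\rho_{i+1}$. By (F2), the images of the vectors after cut $i$ have norm at most $\rho_{i+1}$. So only the pivot bounds need proof.

*Groups after connector $s$.* Every block of $v^{(r)}$ increases in norm with $r$. By (12), each copy of a gadget of order at least $s$ therefore satisfies (11) for its own order. By (F3), its pivots exceed $\rho_{i+1}$.

For connector $s'>s$, we have $y_i^{(r)}=O(e^{-h})$ for $r\le s'-2$. In the limiting run, its basis remains the coordinate basis until step $s'-1$. By (P2), its pivots up to that step are at least $\rho_i/\sqrt{1+\eta^2}$. By (P3), the actual pivots exceed $\rho_i/2=\rho_{i+1}$ for large $h$.

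*Groups up to connector $s$.* Put $i=i_s$, $p=p_i^{(s-1)}$ and $y=y_i^{(s-1)}$. Before step $s$, these groups form an orthonormal basis of $\mathcal E_{\le i}\oplus\mathbb Rp$. We claim that each of their vectors $q$ satisfies

$$
|\langle q,p\rangle|\le2\eta. \tag{13}
$$

A vector before the connector lies in $\mathcal E_{<i}\oplus\mathbb Rp_{i-1}^{(s-1)}$. It satisfies (13) because

$$
\langle p_{i-1}^{(s-1)},p\rangle=(1+B\eta^2)^{-1/2}\le\eta .
$$

If a vector of the connector is represented by $x\in\mathcal E_i$ in (F3), then $\langle q,p\rangle=x^T(I+yy^T)^{-1}y$. In the limiting run, these $x$ come from orthonormalizing the coordinate vectors in some order. Projecting $y$ on the span of the first $m$ of them shows that the squares of the first $m$ values sum to

$$
\frac1{1+(B-m)\eta^2}-\frac1{1+B\eta^2}.
$$

So each value has modulus at most $\eta$. By (P3), (13) holds for large $h$.

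By (F1) and (12),

$$
|Sp|\ge\tfrac12\xi e^{-\Gamma_s}\rho_i\ge2\eta\rho_i .
$$

Also, $S\succeq\rho_iI$ on $\mathcal E_{\le i}$, and $Sp\perp\mathcal E_{\le i}$. The Gram matrix $M$ of the images of these groups therefore satisfies

$$
(M^{-1})_{ll}\le\rho_i^{-2}+\frac{(2\eta)^2}{|Sp|^2}\le2\rho_i^{-2}.
$$

By (P2), their pivots exceed $\rho_i/2=\rho_{i+1}$. With (P4), this completes the induction. All pivots of the first $t$ steps exceed $\omega=e^h$, so the concealed gap is $e^h$.

*The dimension.* Put $h_t=h$ and $h_{s-1}=\log\rho_{i_s}$. The construction and (12) give

$$
h_{s-1}=h_s+P_sD_s+\log2=P_s\Gamma_s+O(1).
$$

Thus $P_s=h_s/(\Gamma_s-D_s)+O(1)$. By induction on $s$, the blocks through the copies of gadget $s$ have total dimension $\tilde\kappa_sh_s+O(1)$, where

$$
\tilde\kappa_0=0,\qquad\tilde\kappa_s=\frac{b_s+\tilde\kappa_{s-1}\Gamma_s}{\Gamma_s-D_s}.
$$

By Lemmas 5 and 6, for any order $s$ and any $c\in(0,1)$, we can make $\Gamma_s/b_s$ and $(\Gamma_s-D_s)/b_s$ arbitrarily close to $\operatorname{artanh}c$ and $\log(1+c)$. By (5), the gadgets can therefore be chosen so that $\tilde\kappa_t$ is arbitrarily close to $\kappa_t=1/\beta_t$.

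The matrix $S$ has order $\tilde\kappa_th+O(1)$. Given a large $k$, take $h=k/\tilde\kappa_t-O(1)$ and pad as in Appendix C. This proves the theorem. ∎
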